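\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{example}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Almost parametric rates for non-unique minimizers and gradual changes of subanalytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a continuous subanalytic objective function on $[0,1]^d$ that can be estimated with $L^1$-error at most $t_n$, for a known sequence $t_n\to0$. Its set of minimizers may have flat parts and singularities. We show that one estimator recovers this set in Hausdorff distance at the rate $t_n^{1-\eta}$ for every $\eta>0$, whatever the order at which the function leaves its minimum. The same holds for every closed set that is described in terms of the function by a first-order formula. As an application, the region where a continuous subanalytic regression function vanishes, or where two such functions agree, can be estimated at the rate $n^{-1/2+\eta}$, if the design densities are bounded below and the responses have finite variance. These rates hold for each fixed function, and the estimators are theoretical constructions. The exact rate $n^{-1/2}$ is not attainable, and for regression functions that are only infinitely differentiable no rate is attainable.
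\end{abstract}

\section{Introduction}

We study how accurately the minimizers of a population objective function $M$ can be estimated when there is more than one. The starting point is the paper of Hu\v{s}kov\'a, Neumeyer and Selk (2026). There $M$ vanishes on $[0,\vartheta_0]$ and increases afterwards, and an empirical version $M_n$ with uniform error at most $t_n$ is given. The largest minimizer $\vartheta_0$ is estimated by the length of $\{M_n\le t_n\}$, a quantity related to the increasing rearrangement of $M_n$. If $M$ grows like $(\vartheta-\vartheta_0)^\kappa$, the rate is $t_n^{1/\kappa}$. For a regression function that leaves zero like $(x-\vartheta_0)^q$, the best of their five methods locates the gradual change at the rate $n^{-1/(2q+1)}$, up to logarithms. These rates become very slow for smooth changes, and one would like to know whether the problem or the method is responsible.

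We show that the loss can be avoided, apart from an arbitrarily small power, for every continuous subanalytic function in any number of variables. This infinite-dimensional class contains all functions built from analytic ones by sums, products, maxima, minima and positive rational powers. Neither the way in which $M$ is built nor its order of growth has to be known. The whole set of minimizers is estimated at the rate $t_n^{1-\eta}$ for every $\eta>0$, and $M_n$ need only be close to $M$ in $L^1$. In regression this gives the rate $n^{-1/2+\eta}$ for the region without change. Our structural assumption is stronger than those of Hu\v{s}kov\'a et al.\ (2026). Like theirs, our rates hold for each fixed function.

Thresholding an empirical criterion is a standard device, see Chernozhukov, Hong and Tamer (2007) for identified sets and Vogt and Dette (2015) for gradual changes in time series. The resulting rates depend on a growth exponent, as do those of Raimondo (1998) and Mallik, Banerjee and Sen (2013) for change points, and of Singh, Scott and Nowak (2009) for level sets. Goldenshluger, Tsybakov and Zeevi (2006) obtained almost parametric rates for a single change point of known order in an otherwise analytic function of one variable. Mallik et al.\ (2011) pointed out that methods which look for a jump in a given derivative have no natural extension to several covariates, because the order can vary along the boundary of the region. That a singular problem can have fast rates at each fixed parameter is known in special finite-dimensional models, see Heinrich and Kahn (2018) for finite mixtures and Voronin (2025) for values of linear programs. In numerical analysis, Kahan (1972) observed that multiple roots are well conditioned under perturbations that preserve their multiplicities. Theorem \ref{stable} below is a statement of this kind for all continuous subanalytic functions. We know of no earlier result of this generality.

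The proof has three steps. First, quantifiers are replaced by minima and maxima with the help of the \L ojasiewicz inequality, in the spirit of Gabrielov (1996). Second, each minimum is written as the left endpoint of an increasing rearrangement, which is stable in $L^1$, and the endpoint is computed by Richardson extrapolation. The use of rearrangements was suggested by the estimator of Hu\v{s}kov\'a et al.\ (2026), and extrapolation along Puiseux series is used by Morgan, Sommese and Wampler (1992) to compute singular roots. This recovers each single point of the set, with constants that blow up near singularities. The third step removes the blow-up by applying the same result to a set of Taylor polynomials. Covering a set by Taylor polynomials of a parametrization is familiar from Yomdin (1987).

Section \ref{sec2} contains the general results. Gradual changes in regression and two impossibility results are treated in Section \ref{sec3}, and two samples in Section \ref{sec4}. All proofs are in the appendix.

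\section{General estimation method}\label{sec2}

Write $I=[0,1]$ and let $|\cdot|$ be the maximum norm. A bounded subset of $\R^k$ is \emph{subanalytic} if it is a projection of a bounded set that is described, near every point of its ambient space, by finitely many analytic equations and inequalities. Let $\M$ be the class of continuous functions $M:I^d\to\R$ with subanalytic graph. It contains all functions that are analytic in a neighbourhood of $I^d$. It is closed under sums, products, maxima, minima and $M\mapsto|M|^q$ for rational $q>0$.

Our main target is the set of minimizers, but the proof requires more general sets. A \emph{formula} is built from polynomial equations and inequalities with rational coefficients and from the relation ``$\theta\in I^d$ and $y=M(\theta)$'', by finitely many uses of ``and'', ``or'', ``not'' and quantifiers over real variables. A set described by a formula is called \emph{$M$-definable}, and so is a function with such a graph. A \emph{feature} $S$ is a formula that describes a closed set $S(M)\subset I^k$, $k\ge1$, for every $M\in\M$.

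\begin{example}\label{features}\rm
(1) The set of minimizers $\{\theta\in I^d: M(\theta)\le M(\theta')\text{ for all }\theta'\in I^d\}$ is a feature.

(2) Closures and boundaries are described by formulas. Hence the zero set of $M$, its boundary, and the closure of the set of local minimizers are features. For fixed $r$, so is the closure of the set of interior points near which $M$ is not $r$ times continuously differentiable.

(3) A statement such as ``the minimizer is unique'' gives the feature that equals $I$ if the statement is true and is empty otherwise.
\end{example}

We put $\dist(x,\emptyset)=1$, and for closed sets $A,B\subset I^k$ we let
$$d_H(A,B)=\sup_{x\in I^k}|\dist(x,A)-\dist(x,B)|.$$
For non-empty sets this is the Hausdorff distance. The empty set has distance one from all others.

\begin{theo}\label{main}
Let $S$ be a feature and $t_n\to0$ a positive sequence. There are measurable maps $T_n$ from $L^1(I^d)$ to the closed subsets of $I^k$, depending only on $S$ and $t_n$, with the following property. If $M\in\M$ and the random functions $M_n$ satisfy
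\begin{equation}\label{tn}
\P\big(\|M_n-M\|_1>t_n\big)\longrightarrow0,
\end{equation}
then the estimator $\hat S_n=T_n(M_n)$ satisfies
$$\P\big(d_H(\hat S_n,S(M))>t_n^{1-\eta}\big)\longrightarrow0\qquad\text{for every }\eta>0.$$
\end{theo}

Condition (\ref{tn}) follows from the corresponding condition in the supremum norm. If $S$ is the set of minimizers, the largest first coordinate of a point in $\hat S_n$ estimates that of a minimizer at the same rate. For Example \ref{features}(3) one obtains a test for uniqueness whose error probability tends to zero at every $M\in\M$.

The estimator rests on the following deterministic result.

\begin{theo}\label{stable}
Let $S$ be a feature and $\eta\in(0,1)$. Then $\M$ is the union of countably many sets $\M_1,\M_2,\dots$, each closed in $\M$ for the $L^1$-norm, such that for some constants $C_j$
\begin{equation}\label{holder}
d_H\big(S(M),S(M')\big)\le C_j\,\|M-M'\|_1^{1-\eta}\qquad\text{for all }M,M'\in\M_j .
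\end{equation}
\end{theo}

For fixed $\eta$, one looks for the first class $\M_j$ that contains a function within distance $2t_n$ of $M_n$, and reports the feature of that function. The value of $\eta$ is then chosen from the data.

\begin{example}\rm
Let $M(\theta)=\big(\theta_2^2+(\theta_1-\frac12)^3\big)_+^2$ on $I^2$. The set of minimizers has interior points and ends in a cusp at $(\frac12,0)$. The function grows quadratically across the smooth part of the boundary, but only with order six beyond the cusp. Even if $M_n=M$, the set $\{M_n\le t_n\}$ has error at least $t_n^{1/6}$ for large $n$. Theorem \ref{main} gives $t_n^{1-\eta}$.
\end{example}

\begin{rem}\rm
The convergence cannot be uniform over $\M$. The functions $0$ and $c\,\theta_1$ are arbitrarily close for small $c>0$, while their sets of minimizers have distance one.
\end{rem}

\section{Gradual change estimation}\label{sec3}

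Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed with
\begin{equation}\label{model}
Y_i=m(X_i)+\eps_i,\qquad E[\eps_i\mid X_i]=0,\qquad E[\eps_i^2]<\infty .
\end{equation}
The covariates take values in $I^d$ and have an unknown density that is bounded away from zero. This density need not be continuous, and the errors may be heteroscedastic.

\subsection{Rate of convergence}

\begin{theo}\label{regr}
For every feature $S$ there is an estimator $\hat S_n$ such that, for every distribution in model (\ref{model}) with $m\in\M$,
$$\P\big(d_H(\hat S_n,S(m))>n^{-1/2+\eta}\big)\longrightarrow0\qquad\text{for every }\eta>0 .$$
In particular this holds for the region $\{m=0\}$ and for its boundary.
\end{theo}

\begin{example}\rm
(1) Let $d=1$ and $m(x)=(x-\vartheta_0)_+^q\,g(x)$, where $q>0$ is rational and unknown, and $g$ is analytic near $I$ with $g(\vartheta_0)\ne0$. The feature $\{x\in I:m(y)=0\text{ for all }y\in[0,x]\}$ equals $[0,\vartheta_0]$, so $\max\hat S_n$ estimates $\vartheta_0$ at the rate $n^{-1/2+\eta}$. This is faster than $n^{-1/(2q+1)}$ when $q>1/2$. For $q=2$, the five rates in Table 1 of Hu\v{s}kov\'a et al.\ (2026) lie between $n^{-2/25}$ and $n^{-1/5}$.

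(2) Let $d\ge2$ and $m=\sum_{j=1}^Jg_j\,(h_j)_+^{q_j}$, where the functions $g_j,h_j$ are analytic near $I^d$ and the $q_j>0$ are rational. All of these, and $J$, are unknown. The region $\{m=0\}$ can have corners, cusps and parts of lower dimension. The sign and the order of the change can vary along its boundary. None of this affects the exponent in the rate.
\end{example}

\subsection{Limits of the result}

The next proposition shows that $\eta$ cannot be removed, and that smoothness cannot replace subanalyticity. Here $\vartheta_0$ is the largest $x$ such that $m$ vanishes on $[0,x]$.

\begin{prop}\label{lower}
Let $d=1$, with uniformly distributed covariates and independent standard normal errors.
\begin{itemize}
\item[(a)] No estimator satisfies $\hat\vartheta_n=\vartheta_0+O_\P(n^{-1/2})$ for every $m(x)=(x-\vartheta_0)_+\,g(x)$ with $\vartheta_0\in(0,1)$ and $g$ positive and analytic near $I$. Moreover, Theorem \ref{stable} is false for $\eta=0$.
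\item[(b)] Let $\delta_n\to0$ be any positive sequence. No estimator satisfies $\hat\vartheta_n=\vartheta_0+O_\P(\delta_n)$ for every non-decreasing $m\in C^\infty(I)$ with $\vartheta_0\in(0,1)$.
\end{itemize}
\end{prop}

\section{Application in two sample models}\label{sec4}

Take two samples of sizes $n_1,n_2$ from model (\ref{model}) with regression functions $m_1,m_2$, and put $n=\min(n_1,n_2)$. The two covariate distributions may differ. In that case a comparison of cumulated responses can detect a change in the design instead of a change in the regression, as Hu\v{s}kov\'a et al.\ (2026) discuss for growth data. The following result is not affected by this.

\begin{cor}\label{two}
Each of the sets $\{m_1=m_2\}$ and $\{m_1\le m_2\}$ has an estimator such that, for all $m_1,m_2\in\M$ and every $\eta>0$, the error in $d_H$ is at most $n^{-1/2+\eta}$ with probability tending to one as $n\to\infty$.
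\end{cor}

\section{Concluding remarks}

For a fixed continuous subanalytic objective function, non-uniqueness, flat growth and singular geometry together cost less than any power of the noise level. Several questions remain open. We have not determined whether the factor $t_n^{-\eta}$ can be replaced by a power of $\log(1/t_n)$. Changes of irrational order are not covered. Finally, the estimator searches through the classes of Theorem \ref{stable}, which are defined abstractly. It shows which rate is attainable, but it is not a practical algorithm, and we have no explicit bound on the sample size from which the rate applies.

\appendix
\section{Proofs}

\subsection{Facts about subanalytic sets}

For unbounded sets and functions, ``subanalytic'' means globally subanalytic. We put $\dim\emptyset=-1$ and use the following known results.

\begin{itemize}
\item[(F1)] The subanalytic sets form an o-minimal structure (van den Dries, 1986). In particular, sets described by first-order formulas from subanalytic sets are subanalytic, and the following hold (van den Dries, 1998, Chapters 3 and 4).

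In a subanalytic family of subsets of $\R$, each set is a union of a bounded number of points and intervals. Every subanalytic set has a finite partition into cells, on each of which a given subanalytic function is continuous. After a permutation of coordinates, a cell of dimension $e$ is the graph of a map on a subset of $\R^e$. A subanalytic subset of $\R^k$ with empty interior has dimension less than $k$, and $\dim(\bar A\setminus A)<\dim A$ for $A\neq\emptyset$. If all fibres over a set of dimension $e\ge0$ have dimension $e'\ge0$, their union has dimension $e+e'$.

\item[(F2)] \L ojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). Let $f,g$ be continuous and subanalytic on a compact set, with $0\le f\le1$, $g\ge0$ and $\{g=0\}\subset\{f=0\}$. Then $f^N\le Ng$ for some integer $N$. In particular, continuous subanalytic functions on a cube are H\"older continuous.

\item[(F3)] Puiseux expansion with parameters, a consequence of the preparation theorem (Parusi\'nski, 1994; Lion and Rolin, 1997). If $\Gamma$ is subanalytic on $Z\times(0,1]$, there is an integer $N$ such that, for each $z\in Z$ and small $\lambda>0$, the function $\lambda\mapsto\Gamma(z,\lambda)$ is either zero or a convergent Laurent series in $\lambda^{1/N}$ with leading term $a\lambda^\nu$, where $a\ne0$ and $|\nu|\le N$.

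\item[(F4)] Hironaka's uniformization theorem (Bierstone and Milman, 1988, Theorem 0.1). A non-empty compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map.
\end{itemize}

The cells of an $M$-definable set can be chosen $M$-definable, although our formulas contain only rational constants. Indeed, the cells can be described by formulas with additional real constants. The constants for which these formulas give a partition into cells form a non-empty $M$-definable set. Such a set contains an $M$-definable point: coordinate by coordinate, take a rational value if possible, and otherwise the least of the finitely many values.

We also need the following consequence of (F1) and (F2).

\begin{itemize}
\item[(F5)] Let $B\subset I^k$ be non-empty, compact and subanalytic, and let $w:B\to(0,1]$ be subanalytic. There are a compact subanalytic $B'\subset B$ with $\dim B'<\dim B$ and an integer $N$ such that $w\ge\dist(\cdot,B')^N/N$ on $B$.
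\end{itemize}

To see this, partition $B$ into cells $A$ on which $w$ is continuous, and let $B'$ be the closure of the union of the sets $\bar A\setminus A$. Then $w\cdot\dist(\cdot,B')$ is continuous on $B$, is at most $w$, and vanishes exactly on $B'$. Now apply (F2).

\subsection{Auxiliary lemmas to prove Theorem \ref{stable}}

An \emph{expression} $F$ is a finite term in variables that range over $I$. It is built from rational constants, variables and terms $M(x_{i_1},\dots,x_{i_d})$ by sums, products, minima of two terms, and minimization over one variable. Maxima, absolute values and positive parts are then available too. There are countably many expressions. For $M\in\M$, an expression gives a continuous $M$-definable function $F_M$ on a cube. By induction,
\begin{equation}\label{suplip}
\|F_M-F_{M'}\|_\infty\le C\|M-M'\|_\infty ,
\end{equation}
where $C$ depends only on $F$ and on a bound for $\|M\|_\infty$ and $\|M'\|_\infty$. The first lemma is a substitute for (\ref{suplip}) in the $L^1$-norm.

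\begin{lemma}\label{lift}
For every expression $F$ in $k$ variables there are an integer $p$ and continuous $M$-definable functions $\tilde F_M$ on $I^k\times I^p$, $M\in\M$, such that $\tilde F_M(x,0)=F_M(x)$, $|\tilde F_M|\le C$ and
$$\int_{I^p}|\tilde F_M(x,u)-\tilde F_{M'}(x,u)|\,du\le C\|M-M'\|_1\qquad\text{for all }x\in I^k .$$
Here $C$ depends only on $F$ and on a bound for $\|M\|_\infty$ and $\|M'\|_\infty$.
\end{lemma}

\noindent\textit{Proof:} We use induction on $F$. Constants and variables are left unchanged. The term $M(x_{i_1},\dots,x_{i_d})$ is replaced by $M(|x_{i_1}-u_1|,\dots,|x_{i_d}-u_d|)$, for which the integral is at most $2^d\|M-M'\|_1$. For a sum, product or minimum of two expressions, apply the same operation to the two functions already constructed, with separate variables $u$.

It remains to treat $G(x)=\min_yF(x,y)$. For continuous $f:I\to\R$ let $f^*$ be its increasing rearrangement, that is, its quantile function under Lebesgue measure, with $f^*(0)=\min f$. Then $f^*$ is continuous, $\|f^*-g^*\|_\infty\le\|f-g\|_\infty$, and
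$$\|f^*-g^*\|_1=\int_\R\big|{\rm Leb}\{f\le z\}-{\rm Leb}\{g\le z\}\big|\,dz\le\|f-g\|_1 .$$
Put $\tilde G_M(x,u,v)=\big(\tilde F_M(x,\cdot,u)\big)^*(v)$, with one new variable $v\in I$. This function is bounded and continuous, and equals $G_M(x)$ at $(u,v)=0$. The integral bound follows from the last display and Fubini's theorem. The sets $\{y:\tilde F_M(x,y,u)\le z\}$ consist of a bounded number of points and intervals. Hence their length, and with it $\tilde G_M$, is $M$-definable. \hfill$\Box$

\medskip

Next we describe all $M$-definable sets by expressions. For an expression $H$ and an integer $N$, consider the following conditions on $M\in\M$.
\begin{itemize}
\item[(C1)] $H_M\ge0$ everywhere.
\item[(C2)] $\dist(x,\{H_M=0\})^N\le NH_M(x)$ for all $x$.
\item[(C3)] There are closed subsets $B_0,\dots,B_{k+1}$ of $I^k$ with $B_0=I^k$ and $B_{k+1}=\emptyset$ such that $H_M\big(x,\dist(x,B_{i+1})^N/N\big)=0$ for all $i\le k$ and $x\in B_i$. Here $H$ has $k+1$ variables.
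\end{itemize}
Each condition defines a subset of $\M$ that is closed for the supremum norm. For (C1) this follows from (\ref{suplip}). For (C2), note in addition that $\dist(x,\{H_M=0\})$ is lower semicontinuous in $M$. For (C3), pass to a subsequence along which the sets $B_i$ converge in the compact metric space of closed subsets of $I^k$. Finite intersections of these subsets of $\M$ are called \emph{admissible}. There are countably many admissible sets.

For an expression $F(x,\tau)$ write
$$\Sigma(F_M)=\{x\in I^k:F_M(x,\tau)=0\text{ for some }\tau\in(0,1]\}.$$

\begin{lemma}\label{normal}
Let a formula describe the sets $A(M')\subset I^k$, $M'\in\M$, and fix $M\in\M$.
\begin{itemize}
\item[(a)] There are an admissible set $\K\ni M$ and an expression $F(x,\tau)$, non-negative and non-decreasing in $\tau$, such that $A(M')=\Sigma(F_{M'})$ for all $M'\in\K$.
\item[(b)] If $A(M)$ is closed, there are an admissible set $\K\ni M$ and a non-negative expression $g$ such that $A(M')=\{g_{M'}=0\}$ for all $M'\in\K$, and such that $M'\mapsto A(M')$ is continuous on $\K$ for the supremum norm and $d_H$.
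\end{itemize}
\end{lemma}

\noindent\textit{Proof:} (a) We first rewrite the formula. An inequality $P>0$ means that $Pz^2=1$ for some $z$. The relation ``$\theta\in I^d$ and $y=M(\theta)$'' means that $\theta=\theta'$ and $y=M(\theta')$ for some $\theta'\in I^d$. Write every variable that is quantified over $\R$ as $(y_1-y_2)/y_3$ with $y_1,y_2,y_3\in I$ and $y_3\neq0$, and clear denominators. The formula is then built from equations $H=0$, with $H$ an expression, by ``or'', ``not'' and ``there is $y\in I$''. We use induction on this construction.

For an equation $H=0$ take $F=|H|$. For ``or'' take the minimum of the two expressions and intersect the admissible sets. For ``there is $y\in I$'' take $\min_yF$.

For the negation, let $F$ and $\K$ belong to $A$. If $x\notin\Sigma(F_M)$, then $F_M(x,\cdot)$ is continuous and positive on $(0,1]$. By (F3) there is an $N$, independent of $x$, such that $\inf_{\sigma\in(0,1]}F_M(x,\sigma)/\sigma^N>0$. Put
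$$G(x,\tau)=\max_{\sigma\in I}\big(\tau\sigma^N-F(x,\sigma)\big)_+,\qquad H=\min(F,G).$$
Both expressions are non-negative and non-decreasing in $\tau$. For every $M'$ the sets $\Sigma(F_{M'})$ and $\Sigma(G_{M'})$ are disjoint, and for $M'=M$ they cover $I^k$. Thus $w(x)=\max\{\tau:H_M(x,\tau)=0\}$ is positive and subanalytic on $I^k$. Applying (F5) repeatedly, starting from $B_0=I^k$, shows that $M$ satisfies (C3) for $H$ and some integer.

Let $M'$ satisfy the same condition (C3). Given $x$, take the largest $i$ with $x\in B_i$. Then $\dist(x,B_{i+1})>0$, so $x\in\Sigma(F_{M'})\cup\Sigma(G_{M'})$. Hence $G$ describes the complement of $A$ on the intersection of $\K$ with this condition.

(b) By (a) there are $F$, $G$ and $\K\ni M$ such that $A=\Sigma(F)$ and $I^k\setminus A=\Sigma(G)$ on $\K$. On the compact set $A(M)\times I$, the function $G_M$ vanishes only where $\tau=0$. By (F2), $G_M\ge\tau^N/N$ on this set for some $N$. Put
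$$g(x)=\max_{\tau\in I}\big(\tau^N/N-G(x,\tau)\big)_+ .$$
Then $g_M=0$ on $A(M)$, and $g_{M'}>0$ outside $A(M')$ for all $M'\in\K$. By (F2) there is an $N'$ such that the inequalities
$$(\tau g_{M'}(x))^{N'}\le N'F_{M'}(x,\tau),\qquad \dist(x,\{g_{M'}=0\})^{N'}\le N'g_{M'}(x)$$
hold for $M'=M$ and all $x,\tau$. They are conditions of types (C1) and (C2), and we add them to $\K$. The first gives $g_{M'}=0$ on $A(M')$. The second gives $d_H(A(M'),A(M''))^{N'}\le N'\|g_{M'}-g_{M''}\|_\infty$ on $\K$, and continuity follows from (\ref{suplip}). \hfill$\Box$

\medskip

We now partition $\M$ by attaching a \emph{label} to each function. A label is a finite list of integers, expressions, admissible sets and labels constructed earlier, so only countably many labels occur. Each construction below is carried out for every $M$ separately, and the discrete choices made are recorded in its label. We write $M\sim M'$ if the labels agree. From now on, constants $C$ depend only on the label.

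Every label contains an integer $b_0$ with $\|M\|_\infty\le b_0$ and $|M(x)-M(y)|\le b_0|x-y|^{1/b_0}$. If $M\sim M'$ and $\|M-M'\|_\infty=\delta$, then $|M-M'|\ge\delta/2$ on a set of measure at least $\delta^{db_0}/C$. Hence
\begin{equation}\label{interp}
\|M-M'\|_\infty\le C\|M-M'\|_1^\beta,\qquad\beta=1/(1+db_0).
\end{equation}
In the next two lemmas $\eta\in(0,1)$ is fixed, and $M$ ranges over an arbitrary subset of $\M$.

\begin{lemma}\label{generic}
For each $M$ let $f_M:\Omega_M\to I$ be an $M$-definable function, where $\Omega_M\subset I^e$ and $e\ge0$. There are labels and $M$-definable functions $w_M:\Omega_M\to I$ with $\dim\{w_M=0\}<e$ and the following property. If $M\sim M'$, $x\in\Omega_M$, $\epsilon>0$ and $\|M-M'\|_1\le\epsilon\le w_M(x)$, then
$$x\in\Omega_{M'}\qquad\text{and}\qquad|f_M(x)-f_{M'}(x)|\le\epsilon^{1-\eta}.$$
\end{lemma}

\noindent\textit{Proof:} \emph{Step 1: representation as a limit.} By Lemma \ref{normal}(a), the graph of $f_M$ is $\Sigma(F_M)$ for an expression $F(x,y,\tau)$. For each $x\in\Omega_M$ there is thus $\tau(x)>0$ such that, for $0<\tau\le\tau(x)$, the non-negative continuous function $F_M(x,\cdot,\tau)$ has $f_M(x)$ as its only zero. Let
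$$G(x,\tau,\lambda)=\min_{y\in I}\big(\lambda y+F(x,y,\tau)\big).$$
For such $x$ and $\tau$ we have $G_M(x,\tau,\lambda)/\lambda\to f_M(x)$ as $\lambda\downarrow0$. Indeed, the quotient lies between a minimizer $y_\lambda$ and $f_M(x)$, and $F_M(x,y_\lambda,\tau)\le\lambda$ forces $y_\lambda\to f_M(x)$.

Take $\tilde G_M$ and $p$ from Lemma \ref{lift}. Since $\tilde G_M$ is H\"older continuous, there is an integer $K$ such that also
$$\Gamma_M(x,\tau,u,\lambda):=\lambda^{-1}\tilde G_M(x,\tau,\lambda,\lambda^Ku)\longrightarrow f_M(x)\qquad\text{for all }u\in I^p .$$

\emph{Step 2: extrapolation.} Take $N$ from (F3) for $\Gamma_M$. Put $L=N(1+Kp)$ and $s=\lceil3L/\eta\rceil$, and record $F$, $K$ and $N$ in the label. For $0<t\le1/(s+1)$ define
$$R_M(x,\tau,u,t)=\sum_{j=1}^{s+1}(-1)^{j-1}\binom{s+1}{j}\,\Gamma_M\big(x,\tau,u,(jt)^N\big).$$
Fix $x\in\Omega_M$, $0<\tau\le\tau(x)$ and $u$. For small $t$, the function $\Gamma_M(x,\tau,u,t^N)$ is a convergent power series in $t$ with constant term $f_M(x)$. Differences of order $s+1$ annihilate polynomials of degree $s$, so
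\begin{equation}\label{bias}
R_M(x,\tau,u,t)=f_M(x)+O(t^{s+1})\qquad(t\downarrow0),
\end{equation}
with no uniformity claimed. On the other hand, Lemma \ref{lift} and the substitution $u\mapsto\lambda^Ku$ give, for $M\sim M'$ and all $x,\tau,t$,
\begin{equation}\label{noise}
\int_{I^p}|R_M(x,\tau,u,t)-R_{M'}(x,\tau,u,t)|\,du\le Ct^{-L}\|M-M'\|_1 .
\end{equation}

\emph{Step 3: an open set on which the extrapolation works.} Let $A_M$ be the $M$-definable set of all $(x,\tau,u,r)\in I^{e+p+2}$ such that $x\in\Omega_M$, $0<r\le1/(s+1)$ and
$$|R_M(x,\tau,u,t)-f_M(x)|\le t^s\qquad\text{for all }t\in(0,r].$$
Let $O_M$ be its interior in $\R^{e+p+2}$. By (\ref{bias}), the fibre of $A_M$ over any $x\in\Omega_M$ contains an interval of values $r$ for each $(\tau,u)\in(0,\tau(x)]\times I^p$. It therefore has dimension $p+2$. Since $\dim(A_M\setminus O_M)<e+p+2$, the points $x\in\Omega_M$ over which the fibre of $O_M$ is empty form a set of dimension less than $e$.

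By Lemma \ref{normal}(b), applied to the complement, $O_M=\{g_M>0\}$ for a non-negative expression $g$. Record $g$ in the label. Let $\rho_M(x)$ be the largest $\rho\in I$ for which there are $\tau\in I$, $r\in[\rho,1]$ and a closed cube $D\subset I^p$ of side $\rho$ such that
\begin{equation}\label{rho}
g_M(x,\tau,u,r)\ge\rho\qquad\text{for all }u\in D .
\end{equation}
The maximum exists by compactness. It is positive if the fibre of $O_M$ over $x$ is non-empty. Put $w_M=(\rho_M/2)^E$, where the integer $E$ is chosen below. Then $w_M$ is $M$-definable and $\dim\{w_M=0\}<e$.

\emph{Step 4: comparison.} Let $M\sim M'$ and $\|M-M'\|_1\le\epsilon\le w_M(x)$ with $\epsilon>0$. Then $\epsilon\le2^{-E}$ and $\rho:=\rho_M(x)\ge\epsilon^{1/E}$. Take $\tau$, $r$ and $D$ as in (\ref{rho}), and put $t=\epsilon^{1/s}$. If $E$ is large enough in terms of the label, then $t\le\rho\le r$ and, by (\ref{suplip}) and (\ref{interp}),
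$$\|g_M-g_{M'}\|_\infty\le C\epsilon^\beta<\rho .$$
Hence $(x,\tau,u,r)\in O_M\cap O_{M'}$ for all $u\in D$. In particular $x\in\Omega_{M'}$. Averaging over $u\in D$ and using (\ref{noise}), we get
$$|f_M(x)-f_{M'}(x)|\le2t^s+C\rho^{-p}t^{-L}\epsilon\le2\epsilon+C\epsilon^{1-\eta/3-p/E}.$$
Since $\epsilon\le2^{-E}$, this is at most $\epsilon^{1-\eta}$ if $E$ is large enough in terms of the label and $\eta$. \hfill$\Box$

\begin{lemma}\label{point}
For each $M$ let $J_M\subset I^k$ be $M$-definable. There are labels and subanalytic functions $w_M:J_M\to(0,1]$ with the following property. If $M\sim M'$, $P\in J_M$, $\epsilon>0$ and $\|M-M'\|_1\le\epsilon\le w_M(P)$, then some $P'\in J_{M'}$ satisfies $|P-P'|\le\epsilon^{1-\eta}$.
\end{lemma}

\noindent\textit{Proof:} We use induction on $\max_M\dim J_M$, the case of empty sets being trivial. Partition $J_M$ into $M$-definable cells. After a permutation of coordinates, a cell of dimension $e$ is the graph of an $M$-definable map from a subset of $I^e$ to $I^{k-e}$. Record the number of cells, their dimensions and the permutations in the label, so that the cells of functions with equal labels correspond to each other.

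Apply Lemma \ref{generic} to each coordinate of each of these maps, or to the zero function if $e=k$. On each cell take the minimum of the resulting functions $w_M$. This gives the assertion wherever the minimum is positive. The remaining points of $J_M$ form an $M$-definable set of smaller dimension, to which the induction hypothesis applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{stable}}

Lemma \ref{point} for $J_M=S(M)$ is not enough, because $w_M$ need not be bounded away from zero. We apply it to sets of polynomials instead.

Record in the label whether $S(M)$ is empty, and consider those $M$ for which it is not. For integers $s,b\ge1$, let $J^{s,b}_M$ be the set of polynomial maps $P:\R^k\to\R^k$ of degree less than $s$, with coefficients in $[-b,b]$, such that
\begin{equation}\label{jet}
\dist\big(P(h),S(M)\big)\le b|h|^s\qquad\text{for all }|h|\le1 .
\end{equation}
We identify the cube of coefficients affinely with a unit cube. Then $J_M^{s,b}$ is $M$-definable, and Lemma \ref{point} provides labels and functions $w_M^{s,b}$ for each pair $(s,b)$.

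Fix $M$. By (F4), there are finitely many analytic maps $\phi$ from a neighbourhood of $[-1,2]^k$ into $S(M)$ such that the sets $\phi(I^k)$ cover $S(M)$. They are obtained from charts of the manifold by adding dummy variables. Fix one of them. For $u\in I^k$, let $P^s_u$ be the Taylor polynomial of degree $s-1$ of $h\mapsto\phi(u+h)$. For each $s$ there is an integer $b(s)$ that bounds all coefficients of these polynomials and satisfies
\begin{equation}\label{taylor}
|\phi(u+h)-P_u^s(h)|\le b(s)|h|^s\qquad\text{for }u\in I^k,\ |h|\le1 .
\end{equation}
Thus $P_u^s\in J_M^{s,b(s)}$, and $\omega_s(u)=w_M^{s,b(s)}(P_u^s)$ is a positive subanalytic function on $I^k$.

We define compact subanalytic sets $B_i$ and integers $s_i$ recursively, starting with $B_0=I^k$ and $s_0=1$. If $B_i\ne\emptyset$, then (F5) gives $B_{i+1}\subset B_i$ of smaller dimension and an integer $N_i$ such that
\begin{equation}\label{weight}
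\omega_{s_i}(u)\ge\dist(u,B_{i+1})^{N_i}/N_i\qquad\text{for }u\in B_i .
\end{equation}
Put $s_{i+1}=2\max(s_i,N_i)$. After at most $k+1$ steps we reach the empty set and stop. There is an integer $N^*\ge2$ such that, at every step,
\begin{equation}\label{scales}
\epsilon^{1/s_i}+(N_i\epsilon)^{1/N_i}\le\epsilon^{1/s_{i+1}}\qquad\text{for }0<\epsilon\le1/N^* .
\end{equation}
Do this for each of the maps $\phi$, with a common $N^*$. The label of $M$ records $N^*$, the finitely many pairs $(s_i,b(s_i))$ that occur, and the labels given by Lemma \ref{point} for these pairs. The maps $\phi$ and the sets $B_i$ are not recorded.

Let $M\sim M'$ with $0<\epsilon:=\|M-M'\|_1\le1/N^*$. Take any point of $S(M)$ and write it as $\phi(v)$ with $v\in I^k$. Let $i$ be the largest index with $\dist(v,B_i)\le\epsilon^{1/s_i}$. It exists because $v\in B_0$, and $B_i\neq\emptyset$ because $\epsilon<1$. Choose $u\in B_i$ such that $h=v-u$ satisfies $|h|^{s_i}\le\epsilon$. By the maximality of $i$ and (\ref{scales}),
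$$\dist(u,B_{i+1})\ge\epsilon^{1/s_{i+1}}-\epsilon^{1/s_i}\ge(N_i\epsilon)^{1/N_i}.$$
So $\omega_{s_i}(u)\ge\epsilon$ by (\ref{weight}). Write $s=s_i$ and $b=b(s_i)$. Lemma \ref{point} gives $P'\in J^{s,b}_{M'}$ whose coefficients differ from those of $P_u^s$ by at most $2b\epsilon^{1-\eta}$. By (\ref{taylor}), and by (\ref{jet}) for $M'$,
\begin{align*}
\dist\big(\phi(v),S(M')\big)&\le|\phi(u+h)-P_u^s(h)|+|P_u^s(h)-P'(h)|+\dist\big(P'(h),S(M')\big)\\
&\le b\epsilon+C\epsilon^{1-\eta}+b\epsilon .
\end{align*}
The roles of $M$ and $M'$ can be exchanged. This proves (\ref{holder}) for $M\sim M'$ and $\epsilon\le1/N^*$. For larger $\epsilon$ it holds with the constant $N^*$, because $d_H\le1$.

It remains to make the classes closed. Add to the label of $M$ the admissible set $\K$ that Lemma \ref{normal}(b) gives for the feature $S$. If functions with a common label converge in $L^1$ to some $M\in\M$, they converge uniformly by (\ref{interp}). Hence $M\in\K$, and their features converge to $S(M)$. So (\ref{holder}) extends to the $L^1$-closure in $\M$ of each class. These closures are the sets $\M_j$. \hfill$\Box$

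\subsection{Proof of Theorem \ref{main}}

For an integer $l\ge1$, take the classes $\M_j$ of Theorem \ref{stable} with $\eta=1/(2l)$, and fix an $L^1$-dense sequence in each. Given $\hat M\in L^1(I^d)$ and $t\in(0,1]$, let $j$ be the least index whose sequence contains a function $M'$ with $\|M'-\hat M\|_1<2t$. Take the first such $M'$ and put $U_l=S(M')$. If there is no such index, put $U_l=\emptyset$. This is a measurable function of $\hat M$.

Let $M\in\M$ and $\|\hat M-M\|_1\le t$, and let $j_0$ be the least index with $M\in\M_{j_0}$. The closed set $\bigcup_{j<j_0}\M_j$ has positive distance from $M$. As soon as $3t$ is smaller than this distance, the selected index is $j_0$, and $d_H(U_l,S(M))\le C_{j_0}(3t)^{1-1/(2l)}$. Hence there is $t_0(M,l)>0$ such that
\begin{equation}\label{Ul}
d_H(U_l,S(M))\le t^{1-1/l}\qquad\text{whenever }\|\hat M-M\|_1\le t\le t_0(M,l).
\end{equation}

We choose $l$ by a comparison in the manner of Lepski (1990). Let $\hat l$ be the largest $l\le1/t$ such that $d_H(U_l,U_i)\le2t^{1-1/i}$ for all $i\le l$. The value $l=1$ always qualifies. Put $T_n(\hat M)=U_{\hat l}$ with $t=\min(t_n,1)$.

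Given $\eta>0$, fix $l>1/\eta$. For large $n$, on the event $\|M_n-M\|_1\le t_n$, the bound (\ref{Ul}) holds for the indices $1,\dots,l$. Then $l$ qualifies, so $\hat l\ge l$ and
$$d_H(U_{\hat l},S(M))\le d_H(U_{\hat l},U_l)+d_H(U_l,S(M))\le3t_n^{1-1/l}\le t_n^{1-\eta}.$$
The assertion follows from (\ref{tn}). \hfill$\Box$

\subsection{Proof of Theorem \ref{regr} and Corollary \ref{two}}

We construct an estimator $\hat m_n$ such that, for every $m\in\M$,
\begin{equation}\label{L1}
\|\hat m_n-m\|_1=O_\P\big(n^{-1/2}(\log n)^{d/2+2}\big).
\end{equation}
Both results then follow from Theorem \ref{main} with $t_n=n^{-1/2}(\log n)^{d+3}$. For Theorem \ref{regr} take $M=m$ and $M_n=\hat m_n$. For the corollary take $M=m_1-m_2\in\M$, let $M_n$ be the difference of the two estimators, and use the features $\{M=0\}$ and $\{M\le0\}$.

Let $\mathcal G_j$ be the set of $m\in\M$ with $\|m\|_\infty\le j$ and $|m(x)-m(y)|\le j|x-y|^{1/j}$ whose graph is a union of $j$ sets $\phi([-\frac12,\frac12]^d)$, where $\phi(u)=\sum_\alpha c_\alpha u^\alpha$ with $|c_\alpha|\le j$. These sets increase with $j$. Their union is $\M$ by (F2) and (F4), since the manifold in (F4) is covered by finitely many arbitrarily small charts.

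Suppose that, for two members of $\mathcal G_j$, corresponding coefficients with $\max_i\alpha_i\le D$ differ by at most $2^{-D}$. Then the graphs are within Hausdorff distance $O(2^{-D})$, and the functions are within uniform distance $O(2^{-D/j})$, with constants depending on $j$ and $d$. There are $O(D^d)$ such coefficients. Taking $D$ of order $\log n$, we see that $\mathcal G_j$ contains a $1/n$-net for the supremum norm with at most $\exp(c_j(\log n)^{d+1})$ elements, for some constant $c_j$. Let $j_n\to\infty$ so slowly that $\max(j_n,c_{j_n})\le\log n$ for large $n$, and let $\mathcal N_n$ be this net for $\mathcal G_{j_n}$. Then $\log|\mathcal N_n|\le\Lambda_n:=(\log n)^{d+2}$. For each $m\in\M$ and large $n$, some $h^*\in\mathcal N_n$ satisfies $\|h^*-m\|_\infty\le1/n$.

We use the minimum distance method of Yatracos (1985) together with medians of means (Nemirovsky and Yudin, 1983). Let $\Psi_n=\{\sgn(h-h'):h,h'\in\mathcal N_n\}$ and
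$$\mu(h,\psi)=E\big[(Y_1-h(X_1))\psi(X_1)\big]=\int(m-h)\psi\,d\P^X .$$
Form $k_n=\lceil32\Lambda_n\rceil$ disjoint blocks of $\lfloor n/k_n\rfloor$ observations, and let $\hat\mu(h,\psi)$ be a median of the block means of $(Y_i-h(X_i))\psi(X_i)$. For large $n$ the summands have variance at most $3(\log n)^2$. By the inequalities of Chebyshev and Hoeffding,
$$\P\big(|\hat\mu(h,\psi)-\mu(h,\psi)|>\gamma_n\big)\le e^{-k_n/8},\qquad\gamma_n=2\Big(\frac{3(\log n)^2}{\lfloor n/k_n\rfloor}\Big)^{1/2}.$$
There are at most $e^{3\Lambda_n}$ pairs $(h,\psi)$, so with probability at least $1-e^{-\Lambda_n}$ all these errors are at most $\gamma_n$.

Let $\hat m_n$ minimize $\max_{\psi\in\Psi_n}|\hat\mu(h,\psi)|$ over $h\in\mathcal N_n$. On the event just described, comparison with $h^*$ gives $|\mu(\hat m_n,\psi)|\le2\gamma_n+1/n$ for all $\psi\in\Psi_n$. For $\psi=\sgn(\hat m_n-h^*)$ we obtain
$$\int|\hat m_n-h^*|\,d\P^X=\mu(h^*,\psi)-\mu(\hat m_n,\psi)\le2\gamma_n+2/n .$$
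Since the design density is bounded away from zero, (\ref{L1}) follows. \hfill$\Box$

\subsection{Proof of Proposition \ref{lower}}

Both parts use Baire's theorem. The link between closed coverings and pointwise statistical guarantees is familiar from Dembo and Peres (1994).

(a) Consider the Banach space of power series $g(x)=\sum_jg_jx^j$ with norm $\|g\|=\sum_j2^j|g_j|$. Let $\mathcal X=\{(a,g):0<a<1,\ \|g-1\|<1\}$ and $m_{a,g}(x)=(x-a)_+\,g(x)$. We claim that $\mathcal X$ is not a countable union of sets on each of which, for some $C$,
\begin{equation}\label{lip}
|a-a'|\le C\|m_{a,g}-m_{a',g'}\|_2 .
\end{equation}
Otherwise (\ref{lip}) extends to the closures of these sets, and by Baire's theorem it holds in a neighbourhood of some $(a,g)$. For every polynomial $h$, as $\delta\downarrow0$,
$$\delta^{-1}\big(m_{a-\delta,\,g+\delta h}-m_{a,g}\big)\longrightarrow\big(g(x)+(x-a)h(x)\big)\mathbf 1\{x>a\}\qquad\text{in }L^2 .$$
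So the right-hand side has norm at least $1/C$ for all $h$. This is impossible, because the functions $(x-a)h(x)$ are dense in $L^2[a,1]$. The claim follows. The set of minimizers of $m_{a,g}$ is $[0,a]$, and $\|\cdot\|_1\le\|\cdot\|_2$, so Theorem \ref{stable} fails for $\eta=0$.

Suppose now that an estimator has rate $n^{-1/2}$ at every point of $\mathcal X$. Then $\mathcal X$ is the union, over the integers $C\ge1$, of the sets on which $\P(|\hat\vartheta_n-a|\le Cn^{-1/2})\ge0.9$ for all $n$. Take two points of one such set, let $\epsilon$ be the $L^2$-distance of their regression functions, and assume $0<\epsilon\le1$. For $n=\lfloor\epsilon^{-2}\rfloor$, the Kullback--Leibler divergence between the two samples is $n\epsilon^2/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence the two events intersect, and $|a-a'|\le2Cn^{-1/2}\le3C\epsilon$. For $\epsilon>1$ the bound $|a-a'|\le3C\epsilon$ is trivial. This contradicts the claim.

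(b) Suppose that such an estimator exists. Let $\mathcal X$ be the set of non-decreasing functions in $C^\infty(I)$ that vanish on $[0,\frac12]$. It is a complete metric space in the $C^\infty$-topology. The functions with $\vartheta_0=\frac12$ form the intersection of the dense open sets $\{m(\frac12+\frac1j)>0\}$, $j\ge2$. By assumption this intersection is covered by the closed sets
$$\mathcal X_N=\Big\{m\in\mathcal X:\P_m\big(|\hat\vartheta_n-\tfrac12|\le\delta_n^{1/2}\big)\ge\tfrac12\text{ for all }n\ge N\Big\}.$$
By Baire's theorem some $\mathcal X_N$ has interior points. It then contains a function with $\vartheta_0=\frac12$ together with all its small shifts to the right. These shifts have $\vartheta_0\in(\frac12,1)$, so the estimator is not consistent for them, a contradiction. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
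\item Bierstone, E. and Milman, P.\,D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\item Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.
\item Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.
\item van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 189--193.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Gabrielov, A. (1996). Complements of subanalytic sets and existential formulas for analytic functions. \emph{Invent. Math.} 125, 1--12.
\item Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34, 350--372.
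\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2844--2870.
\item Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.
\item Kahan, W. (1972). Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley.
\item Lepski, O.\,V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Lion, J.-M. and Rolin, J.-P. (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 859--884.
\item Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. \emph{Electron. J. Stat.} 7, 2477--2515.
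\item Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika} 98, 887--900.
\item Morgan, A.\,P., Sommese, A.\,J. and Wampler, C.\,W. (1992). A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.} 63, 391--409.
\item Nemirovsky, A.\,S. and Yudin, D.\,B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Parusi\'nski, A. (1994). Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup.} 27, 661--696.
\item Raimondo, M. (1998). Minimax estimation of sharp change points. \emph{Ann. Statist.} 26, 1379--1397.
\item Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. \emph{Ann. Statist.} 37, 2760--2782.
\item Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \emph{Ann. Statist.} 43, 713--740.
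\item Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.
\item Yatracos, Y.\,G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\item Yomdin, Y. (1987). Volume growth and entropy. \emph{Israel J. Math.} 57, 285--300.
\end{list}

\end{document}
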